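\documentclass[11pt,oneside]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[paper=a4paper,hscale=0.75,vscale=0.79]{geometry}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\DeclareMathOperator{\exx}{\mathbf{E}}
\DeclareMathOperator{\loss}{L}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}

\title{\textbf{Stationarity for M-location risks without proximal points}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Holland's stationarity guarantee for the projected stochastic sub-gradient method on risks based on M-location, in any Hilbert space. Existing arguments study the Moreau envelope through its proximal point, whereas ours never uses a minimizer. Completing a square splits half the squared norm into two non-negative convex functions, and adding two sub-gradient inequalities shows that their gradients have a non-negative inner product. The guarantee then follows as for a smooth objective. The printed statement needs two corrections, which we justify by counterexamples. We prove the corrected statement with a smaller curvature constant, and recover the printed inequality for every parameter setting in which it is valid.
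\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

A learner may care about the spread of a random loss $\loss(h)$ as well as its location. Holland \cite{holland} captures both through the joint risk
\begin{align}\label{eqn:risk}
r(h,\theta) := \theta+\eta\exx_{\mu}\rho_{\sigma}(\loss(h)-\theta),
\end{align}
where $\rho_\sigma$ is a convex measure of deviation. Since $\rho_\sigma$ is not monotonic, $r$ can be non-convex even for a convex loss, and it need not be differentiable. The main result of that paper \cite[Thm.~5]{holland} concerns a randomly selected iterate $x_T$ of the projected stochastic sub-gradient method. Writing $e$ for the Moreau envelope of $r$ with parameter $\beta<1/\gamma$, it asserts that
\begin{align}\label{eqn:printed}
\exx\|e'(x_T)\|^2 \le \left(\frac{1}{1-\beta\gamma}\right)\frac{\Delta_0+\gamma\kappa^2\sum_{t=0}^{n-1}\alpha_t^2/2}{\sum_{t=0}^{n-1}\alpha_t}.
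\end{align}
Here $\gamma$ is a curvature constant, $\Delta_0$ is the initial gap, $\kappa^2$ bounds the second moment of the feedback, and the $\alpha_t$ are step sizes.

Read literally, this statement is false (section \ref{sec:sharp}), and two corrections are required. The infimum defining $e$ must be restricted to the feasible set, and $\gamma\kappa^2$ must be replaced by $\kappa^2/\beta$. Both agree with the theorem of Davis and Drusvyatskiy \cite[Thm.~3.1]{dd19} from which the result is derived in \cite{holland}, and neither affects the $O(\varepsilon^{-4})$ sample complexity. Our subject is the corrected theorem.

\paragraph{Our approach}
We use one elementary fact: if $A$ and $B$ are non-negative convex functions with $A+B=\frac12\|\cdot\|^2$, then both are differentiable and $\ip{A'}{B'}\ge0$. Around any feasible point, the envelope is a quadratic minus a rescaled copy of such an $A$. This single identity shows that $e$ is differentiable, that it has a quadratic upper bound, and that the mean feedback points along $e'$.

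\paragraph{Our contributions}
The main contribution is the proof of Theorem \ref{thm:main}, given in full in appendices \ref{sec:proofs_risk}--\ref{sec:proofs_learning}. It uses no proximal mapping, no growth inequality for strongly convex functions, and no sub-differential of a non-convex function. Its deepest input is that a continuous convex function has sub-gradients. The theorem needs only first moments of the loss, and replaces $\gamma$ by a smaller constant. Separately, we determine exactly which parameter settings make (\ref{eqn:printed}) valid, and show that Theorem \ref{thm:main} implies it in all of them (Proposition \ref{prop:sharp}).

\paragraph{Relation to existing literature}
The proof in \cite{holland} uses Clarke calculus on Banach spaces to establish weak convexity and unbiasedness (Propositions 7, 8, 12 and 14 there), and then transfers \cite[Thm.~3.1]{dd19} to Hilbert spaces. The simplest earlier argument we know for that last step is the original one \cite[Thm.~2.1]{dd18}. Its computation is brief, but it rests on three facts: the proximal point exists, it determines the gradient of the envelope, and the proximal objective grows quadratically around it. Renaud, Leclaire and Papadakis \cite{renaud} give an account of this theory in $\RR^d$, and later analyses such as \cite{zhu} and \cite[App.~A]{liu} also work through the proximal point. We replace all three facts by Lemma \ref{lem:split} and the identity (\ref{eqn:identity}).

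The use of the envelope as a potential, and the final telescoping sum, are due to Davis and Drusvyatskiy. The two inequalities in Proposition \ref{prop:envelope} are implicit in their computation, and the smooth prototype is due to Ghadimi and Lan \cite{gl}. Proposition \ref{prop:gap} is the standard estimate for a convex function of a smooth map \cite[Lem.~4.2]{dp}; see also \cite{dr} and the one-sided models of \cite{dd19}. Convex splittings of $\frac12\|\cdot\|^2$ go back to Moreau \cite{moreau} and were revisited by Hiriart-Urruty and Plazanet \cite{hp}. Lemma \ref{lem:split} is a special case of the Baillon--Haddad theorem in the form of \cite[Thm.~2.1]{bc10}, and we prove it directly by a symmetric version of a textbook argument \cite[Thm.~2.1.5]{nesterov}. Completing the square in a weakly convex envelope is also standard \cite[Lem.~5.3]{renaud}. What we have not seen elsewhere is the use of this splitting, centered at the current iterate, to remove the proximal point from the analysis.

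\paragraph{Notation and terminology}
Throughout, $\HH$ is a real Hilbert space, and $\XX:=\HH\times\RR$ has the product inner product. We write $x=(h,\theta)$ for its points, a prime for a gradient, and $\Pi_C$ for projection onto $C$. Sub-gradients are always those of convex analysis. Losses are defined on a probability space $(\Omega,\mathcal{F},\mu)$, and random vectors are strongly measurable. We use $\exx_\mu$ for integration with $x$ held fixed, and $\exx$ for expectation over a run of the algorithm. Our $r$ and $e$ are written $\mathrm{r}_\sigma$ and $\widetilde{\mathrm{r}}_{\sigma,\beta}$ in \cite{holland}.

\section{The class of risk functions}\label{sec:risk}

Fix $\eta>0$ and $0\le\sigma<\infty$. The deviation functions in (\ref{eqn:risk}) are $\rho_0(u):=|u|$ and, for $\sigma>0$,
\begin{align*}
\rho_\sigma(u):=\rho(u/\sigma),\qquad \rho(u):=u\arctan(u)-\tfrac12\log(1+u^2).
\end{align*}
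Put $\phi:=\eta\rho_\sigma$. Since $\rho'=\arctan$, the function $\phi$ is even, convex and $\ell$-Lipschitz, where $\ell:=\eta$ if $\sigma=0$, and $\ell:=\eta\pi/(2\sigma)$ otherwise. We assume the following of the loss.
\begin{itemize}
\item[A1.] Almost surely, $h\mapsto\loss(h)$ is Gateaux differentiable with a $\lambda$-Lipschitz gradient. For each $h$, both $\loss(h)$ and $\loss'(h)$ are $\mu$-integrable.
\end{itemize}
Our curvature constant and the one in (\ref{eqn:printed}) are, respectively,
\begin{align*}
\gamma_0:=\ell\lambda \qquad\text{and}\qquad \gamma:=(1+\ell)\max\{1,\lambda\}>\gamma_0.
\end{align*}
The \emph{feedback} at $x=(h,\theta)$, defined in \cite{holland} as a composition of sub-gradients, is explicitly
\begin{align}\label{eqn:feedback}
G=\bigl(W\loss'(h),\,1-W\bigr),\qquad W\in\partial\phi(\loss(h)-\theta).
\end{align}
For any measurable choice of $W$, we call $g=\exx_\mu G$ a \emph{mean feedback} at $x$. One exists at every point: take $W=\phi'(\loss(h)-\theta)$ with $\phi'(0):=0$, and note that $|W|\le\ell$. We need just one property of the risk.

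\begin{prop}[Tangent gap]\label{prop:gap}
Assume \textup{A1}, and let $g$ be a mean feedback at $x\in\XX$. Then
\begin{align*}
F(d):=r(x+d)-r(x)-\ip{g}{d}+\frac{\gamma_0}{2}\|d\|^2
\end{align*}
is a non-negative convex function on $\XX$, with $F(0)=0$.
\end{prop}

\section{Learning algorithm analysis}\label{sec:learning}

We study the procedure of \cite{holland}, restated as Algorithm \ref{algo:sgd}.

\begin{algorithm}[ht]
\caption{Projected stochastic sub-gradient steps, returning a random iterate.}
\label{algo:sgd}
\begin{algorithmic}
\State \textbf{inputs:} $x_0\in C$ and fixed step sizes $\alpha_0,\ldots,\alpha_{n-1}>0$.
\For{$t=0,\ldots,n-1$}
\State Draw feedback $G_t$ at $x_t$, and set $x_{t+1}=\Pi_C(x_t-\alpha_tG_t)$.
\EndFor
\State Independently draw $T\in\{0,\ldots,n-1\}$ with $\mathbf{P}\{T=t\}$ proportional to $\alpha_t$.
\State \textbf{return:} $x_T$.
\end{algorithmic}
\end{algorithm}

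\paragraph{Which envelope measures progress?}
The algorithm minimizes $r$ over $C$, so the relevant envelope and initial gap are
\begin{align}\label{eqn:envelope}
e(x):=\inf_{y\in C}\left[r(y)+\frac{1}{2\beta}\|y-x\|^2\right],\qquad \Delta_0:=e(x_0)-\inf_C r\ge0.
\end{align}
This is the Moreau envelope of $r$ plus the indicator function of $C$, which is also the reading suggested by a footnote to the proof in \cite{holland}. For the interpretation of $\|e'\|$ as a measure of near-stationarity, see \cite[Sec.~2.2]{dd19}.

\paragraph{Guarantees for the joint risk}
The remaining assumptions follow \cite{holland}; appendix \ref{sec:bg} compares the two formulations.
\begin{itemize}
\item[A2.] The set $C\subset\XX$ is closed and convex.
\item[A3.] For each $t$, the vector $g_t:=\exx[G_t\mid G_0,\ldots,G_{t-1}]$ is almost surely a mean feedback at $x_t$.
\item[A4.] For each $t$, we have $\exx\|G_t\|^2\le\kappa^2<\infty$.
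\end{itemize}

\begin{thm}[Near-stationarity]\label{thm:main}
Let $0\le\sigma<\infty$ and $\eta>0$, and assume \textup{A1--A4}. For any $n\ge1$ and any $\beta>0$ with $\beta\gamma_0<1$, the envelope $e$ is continuously differentiable, and the output of Algorithm \ref{algo:sgd} satisfies
\begin{align}\label{eqn:main}
\exx\|e'(x_T)\|^2\le\left(\frac{1}{1-\beta\gamma_0}\right)\frac{\Delta_0+\kappa^2\sum_{t=0}^{n-1}\alpha_t^2/(2\beta)}{\sum_{t=0}^{n-1}\alpha_t}.
\end{align}
In particular, for every $0<\beta<1/\gamma$, the same bound holds with $\gamma$ in place of $\gamma_0$.
\end{thm}

\begin{rmk}[Sample complexity]
Let $\Delta>0$ be a finite upper bound on $\Delta_0$. With $\beta=1/(2\gamma)$ and $\alpha_t^2=\Delta/(n\gamma\kappa^2)$, the right-hand side of (\ref{eqn:main}) is at most $4\sqrt{\gamma\kappa^2\Delta/n}$. It is therefore at most $\varepsilon^2$ once $n\ge16\gamma\kappa^2\Delta/\varepsilon^4$.
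\end{rmk}

\paragraph{Key points in the proof}
Substituting the tangent gap $F$ into (\ref{eqn:envelope}) expresses $e$ through a pair of functions with $A+B=\frac12\|\cdot\|^2$. The function $A$ is convex by its form. The three properties in Proposition \ref{prop:gap} supply the rest: convexity of $F$ makes $B$ convex, $F\ge0$ gives $B\ge0$, and $F(0)=0$ gives $A\ge0$. Evaluated at the mean feedback $g$, the inequality $\ip{A'}{B'}\ge0$ reads $\ip{e'(x)}{g}\ge(1-\beta\gamma_0)\|e'(x)\|^2$. This takes the place of unbiasedness in the usual proof for a smooth objective.

\section{Sharpness analysis}\label{sec:sharp}

This section shows that the corrections to (\ref{eqn:printed}) cannot be avoided. It is not used in the proof of Theorem \ref{thm:main}.

\paragraph{Two checks with zero loss}
Take $\HH=\RR$, $\loss\equiv0$, $\sigma=0$, $\eta=2$ and $\lambda=1$. Then $r(h,\theta)=\theta+2|\theta|$ and $\gamma=3$, and we may take $\kappa=3$. Let $\beta=1/100$ and $x_0=(0,\beta)$. The envelope over all of $\RR^2$ equals $\theta^2/(2\beta)$ for $-\beta\le\theta\le3\beta$, and $-\theta-\beta/2$ for $\theta\le-\beta$.

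First let $C=\RR^2$, so that there is no ambiguity about the envelope, and take $n=2$ and $\alpha_0=\alpha_1=2\beta$. Then $x_1=(0,-5\beta)$, so $\|e'(x_0)\|=\|e'(x_1)\|=1$, while $\Delta_0=\beta/2$. Inequality (\ref{eqn:printed}) would give
\begin{align*}
1\le\frac{1/8+27\beta}{1-3\beta}<0.41.
\end{align*}
Thus the coefficient $\gamma\kappa^2$ must be changed.

Next let $C=\{x_0\}$, but keep the envelope over all of $\RR^2$. Then $\Delta_0=\beta/2-3\beta<0$. For small steps the claimed upper bound is negative, whichever coefficient multiplies $\sum_t\alpha_t^2$. Thus the infimum must be restricted to $C$.

\paragraph{Exact range of the printed inequality}
From here on, $e$ is given by (\ref{eqn:envelope}). Call a bound \emph{valid} for $(\sigma,\eta,\lambda,\beta)$ if it holds for every $n>1$ and every instance of Algorithm \ref{algo:sgd} satisfying A1--A4 with those parameters.

\begin{prop}[Optimal coefficient]\label{prop:sharp}
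Fix $0\le\sigma<\infty$, $\eta>0$, $\lambda\ge0$ and $\beta>0$ with $\beta\gamma_0<1$. If constants $M_1,M_2$ make the bound
\begin{align*}
\exx\|e'(x_T)\|^2\le\frac{M_1\Delta_0+M_2\kappa^2\sum_{t=0}^{n-1}\alpha_t^2/2}{\sum_{t=0}^{n-1}\alpha_t}
\end{align*}
valid, then $M_2\ge1/(\beta(1-\beta\gamma_0))$, which is the value in (\ref{eqn:main}). Consequently, for $\beta<1/\gamma$, inequality (\ref{eqn:printed}) is valid if and only if
\begin{align}\label{eqn:range}
1-\beta\gamma\le\beta\gamma(1-\beta\gamma_0),
\end{align}
and in that case it follows from Theorem \ref{thm:main}.
\end{prop}

\appendix

\section{Overview of appendix contents}

Appendix \ref{sec:bg} lists the textbook facts we use and compares our assumptions with the original ones. Appendix \ref{sec:proofs} contains the proofs, in the order of the main text.

\section{Background and setup}\label{sec:bg}

\paragraph{Textbook facts}
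We use the following on a real Hilbert space \cite{bc17}.
\begin{itemize}
\item A supremum of affine functions is convex. The infimum of a jointly convex function over one variable, ranging in a convex set, is convex in the other variable.
\item A real-valued convex function that is bounded on bounded sets is continuous, and has a sub-gradient at every point.
\item If $C$ is closed and convex, then $\|\Pi_Cz-y\|\le\|z-y\|$ for all $z$ and all $y\in C$.
\end{itemize}
Also, integrating the gradient along a segment shows that under A1, almost surely,
\begin{align}\label{eqn:taylor}
|\loss(h+k)-\loss(h)-\ip{\loss'(h)}{k}|\le\frac{\lambda}{2}\|k\|^2.
\end{align}

\paragraph{Comparison of assumptions}
As in the proof of \cite[Prop.~12]{holland}, smoothness holds on a single event of probability one. The Lipschitz bound on $\loss'$ is stated in \cite{holland} near each point, with a common $\lambda$. This implies the global bound in A1: by continuity there is a largest $s\in[0,1]$ with $\|\loss'(h+sk)-\loss'(h)\|\le\lambda s\|k\|$, and the local bound at $h+sk$ rules out $s<1$. Our A1 weakens square-integrability to integrability and omits the local Lipschitz condition on the loss. A2 and A3 are unchanged. In \cite{holland}, the moment in A4 is taken over the draw at step $t$; averaging over the past gives our version.

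\section{Detailed proofs}\label{sec:proofs}

\subsection{Proofs for section \ref{sec:risk}}\label{sec:proofs_risk}

\begin{proof}[Proof of Proposition \ref{prop:gap}]
Write $x=(h,\theta)$ and $d=(k,s)$, and let $g=\exx_\mu G$ with $G$ as in (\ref{eqn:feedback}). The sub-gradient inequality for $\phi$, followed by (\ref{eqn:taylor}) and $|W|\le\ell$, gives
\begin{align*}
s+\phi(\loss(h+k)-\theta-s)-\phi(\loss(h)-\theta)
&\ge s+W\bigl(\loss(h+k)-\loss(h)-s\bigr)\\
&\ge\ip{G}{d}-\frac{\gamma_0}{2}\|d\|^2.
\end{align*}
Integrating yields $F\ge0$, and clearly $F(0)=0$. Since $x$ was arbitrary, $r+\frac{\gamma_0}{2}\|\cdot\|^2$ has at every point $x$ a touching affine minorant, with slope $g+\gamma_0x$. It is therefore convex. Up to a translation, $F$ differs from it by an affine function, so $F$ is convex too.
\end{proof}

\subsection{Proofs for section \ref{sec:learning}}\label{sec:proofs_learning}

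\begin{lem}[Splitting the square]\label{lem:split}
Let $A,B:\XX\to[0,\infty)$ be convex, with $A+B=\frac12\|\cdot\|^2$. Then $A$ is continuously differentiable, and $\ip{A'(q)}{q-A'(q)}\ge0$ for every $q\in\XX$.
\end{lem}
\begin{proof}
Both functions are bounded on bounded sets, so they have sub-gradients $a$ and $b$ at $q$. Their sum is a sub-gradient of $\frac12\|\cdot\|^2$ at $q$, so $a+b=q$. Hence
\begin{align*}
\tfrac12\|a\|^2\ge A(a)\ge A(q)-\ip{a}{b},\qquad
\tfrac12\|b\|^2\ge B(b)\ge B(q)-\ip{a}{b}.
\end{align*}
Adding these, and using $A(q)+B(q)=\frac12\|a+b\|^2$, gives $\ip{a}{b}\ge0$.

The remainder $R(q,u):=A(q+u)-A(q)-\ip{a}{u}$ and its analogue for $B$ are non-negative and sum to $\frac12\|u\|^2$. Thus $0\le R(q,u)\le\frac12\|u\|^2$, so $A$ is Fr\'echet differentiable with $A'(q)=a$. Finally, $A'$ is $2$-Lipschitz, because whenever $\|w\|=\|u\|$,
\[
\ip{A'(q+u)-A'(q)}{w}=R(q,u+w)-R(q,u)-R(q+u,w)\le2\|u\|^2.\qedhere
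\]
\end{proof}

\begin{prop}[Envelope inequalities]\label{prop:envelope}
Assume \textup{A1}, \textup{A2} and $\beta\gamma_0<1$, and let $g$ be a mean feedback at $x\in C$. Then $e$ is finite and continuously differentiable on $\XX$, and
\begin{align}
e(x+u)&\le e(x)+\ip{e'(x)}{u}+\frac{\|u\|^2}{2\beta}\quad\text{for all }u\in\XX,\label{eqn:upper}\\
\ip{e'(x)}{g}&\ge(1-\beta\gamma_0)\|e'(x)\|^2.\label{eqn:align}
\end{align}
\end{prop}
\begin{proof}
Put $m:=1/\beta-\gamma_0>0$, take $F$ from Proposition \ref{prop:gap}, and define
\begin{align*}
B(q)&:=\inf_{d\in C-x}\left[mF(d)+\tfrac12\|q+md\|^2\right],\\
A(q)&:=\tfrac12\|q\|^2-B(q)=-m\inf_{d\in C-x}\left[F(d)+\ip{q}{d}+\tfrac{m}{2}\|d\|^2\right].
\end{align*}
We have $B\ge0$ since $F\ge0$, and $A\ge0$ by taking $d=0$. The function $B$ is a partial infimum of a jointly convex function, and $A$ is a supremum of affine functions. Both are thus convex, and Lemma \ref{lem:split} applies.

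Substituting $y=x+d$ in the definition of $e(x+u)$ and expanding $\|d-u\|^2$ gives
\begin{align}\label{eqn:identity}
e(x+u)=r(x)+\frac{\|u\|^2}{2\beta}-\frac1m A\left(g-\frac{u}{\beta}\right)\quad\text{for all }u\in\XX.
\end{align}
So $e$ is finite and continuously differentiable, and $A'(g)=m\beta\,e'(x)=(1-\beta\gamma_0)e'(x)$. Now (\ref{eqn:upper}) is the sub-gradient inequality for $A$ at $g$, and (\ref{eqn:align}) is the inequality of Lemma \ref{lem:split} at $q=g$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Differentiability is part of Proposition \ref{prop:envelope}. For the bound we may assume $\Delta_0<\infty$. Write $v_t:=e'(x_t)$. Projection does not increase the distance to any point of $C$, so it does not increase $e$. By (\ref{eqn:upper}),
\begin{align*}
e(x_{t+1})\le e(x_t-\alpha_tG_t)\le e(x_t)-\alpha_t\ip{v_t}{G_t}+\frac{\alpha_t^2}{2\beta}\|G_t\|^2.
\end{align*}
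Summing, and using $e(x_n)\ge\inf_Cr$, we get
\begin{align}\label{eqn:sum}
\sum_{t=0}^{n-1}\alpha_t\ip{v_t}{G_t}\le\Delta_0+\frac{1}{2\beta}\sum_{t=0}^{n-1}\alpha_t^2\|G_t\|^2.
\end{align}
The vector $v_t$ is a continuous function of $G_0,\ldots,G_{t-1}$. It is square-integrable, because (\ref{eqn:align}) gives $(1-\beta\gamma_0)\|v_t\|\le\|g_t\|$, and $\exx\|g_t\|^2\le\kappa^2$. Conditioning on the past and applying A3 and (\ref{eqn:align}) therefore gives
\begin{align*}
\exx\ip{v_t}{G_t}=\exx\ip{v_t}{g_t}\ge(1-\beta\gamma_0)\exx\|v_t\|^2.
\end{align*}
Take expectations in (\ref{eqn:sum}), apply A4, and divide by $(1-\beta\gamma_0)\sum_t\alpha_t$. By the choice of $T$, the result is (\ref{eqn:main}).
\end{proof}

\subsection{Proofs for section \ref{sec:sharp}}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
We construct a run that alternates between two points. Put $c:=1-\beta\gamma_0$. For $K>0$, take $\HH=\RR$, $C=\RR\times\{0\}$, and the non-random loss
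\begin{align*}
\loss(h):=Kh-\frac{\lambda}{2}h|h|,
\end{align*}
whose derivative $K-\lambda|h|$ is $\lambda$-Lipschitz. The function $r(h,0)=\phi(\loss(h))$ is even and continuous, with minimum value $0$ at $h=0$.

Start at $x_0=(h_0,0)$ with $h_0:=\beta\ell K$. Then $\loss'(\pm h_0)=cK$ and $\loss(\pm h_0)=\pm h_0K(1+c)/2$. The number $w:=\phi'(\loss(h_0))$ is positive and tends to $\ell$ as $K\to\infty$. The feedback at $(\pm h_0,0)$ is $(\pm wcK,1\mp w)$. With the constant step size $\alpha:=2\beta\ell/(wc)$, the iterates alternate between $x_0$ and $-x_0$. Assumption A4 holds with $\kappa^2:=(wcK)^2+(1+w)^2$, and as $K\to\infty$,
\begin{align}\label{eqn:noise}
\alpha\kappa^2/2=(1+o(1))\,\beta c\,\ell^2K^2.
\end{align}

To estimate the gradient, note that in this one-dimensional example the infimum defining $e(x_0)$ is attained, say at $(p,0)$. The corresponding quadratic touches $e$ from above at $x_0$, so $\|e'(x_0)\|=|h_0-p|/\beta$. For any $0<\ell_1<\ell$, there is an $M$ independent of $K$ such that $\phi(u)\ge\ell_1|u|-M$ for all $u$. Comparing $(p,0)$ with the candidate $(0,0)$ gives
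\begin{align*}
0\ge\phi(\loss(p))+\frac{p^2-2ph_0}{2\beta}\ge\frac{cp^2}{2\beta}-(\ell-\ell_1)K|p|-M,
\end{align*}
where we used $|\loss(p)|\ge K|p|-\lambda p^2/2$. Hence $\limsup_{K\to\infty}|p|/K\le2\beta(\ell-\ell_1)/c$. Letting $\ell_1\uparrow\ell$ shows that $p=o(K)$. By symmetry,
\begin{align}\label{eqn:gradient}
\|e'(-x_0)\|^2=\|e'(x_0)\|^2=(1+o(1))\,\ell^2K^2.
\end{align}

Letting $n\to\infty$ in the assumed bound, with $K$ fixed, gives $\|e'(x_0)\|^2\le M_2\alpha\kappa^2/2$. Letting $K\to\infty$ and using (\ref{eqn:noise})--(\ref{eqn:gradient}) then gives $M_2\beta c\ge1$.

Inequality (\ref{eqn:printed}) has $M_1=1/(1-\beta\gamma)$ and $M_2=\gamma/(1-\beta\gamma)$, for which $M_2\beta c\ge1$ is exactly (\ref{eqn:range}). Conversely, under (\ref{eqn:range}) both coefficients are at least those of (\ref{eqn:main}). Since $\Delta_0\ge0$, Theorem \ref{thm:main} then implies (\ref{eqn:printed}).
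\end{proof}

\begin{thebibliography}{99}

\bibitem{bc10} H.~H. Bauschke and P.~L. Combettes (2010). The Baillon--Haddad theorem revisited. \emph{Journal of Convex Analysis}, 17:781--787. arXiv:0906.0807.

\bibitem{bc17} H.~H. Bauschke and P.~L. Combettes (2017). \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}. Springer, 2nd edition.

\bibitem{dd18} D. Davis and D. Drusvyatskiy (2018). Stochastic subgradient method converges at the rate $O(k^{-1/4})$ on weakly convex functions. arXiv:1802.02988.

\bibitem{dd19} D. Davis and D. Drusvyatskiy (2019). Stochastic model-based minimization of weakly convex functions. \emph{SIAM Journal on Optimization}, 29(1):207--239.

\bibitem{dp} D. Drusvyatskiy and C. Paquette (2019). Efficiency of minimizing compositions of convex functions and smooth maps. \emph{Mathematical Programming}, 178:503--558.

\bibitem{dr} J.~C. Duchi and F. Ruan (2018). Stochastic methods for composite and weakly convex optimization problems. \emph{SIAM Journal on Optimization}, 28(4):3229--3259.

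\bibitem{gl} S. Ghadimi and G. Lan (2013). Stochastic first- and zeroth-order methods for nonconvex stochastic programming. \emph{SIAM Journal on Optimization}, 23(4):2341--2368.

\bibitem{hp} J.-B. Hiriart-Urruty and Ph. Plazanet (1989). Moreau's decomposition theorem revisited. \emph{Annales de l'Institut Henri Poincar\'e C, Analyse non lin\'eaire}, S6:325--338.

\bibitem{holland} M.~J. Holland (2020). Learning with risks based on M-location. arXiv:2012.02424. Journal version: \emph{Machine Learning}, 111:4679--4718, 2022. Our numbering and corrections refer to the arXiv text.

\bibitem{liu} K. Liu (2026). Randomized parallel complexity of weakly convex optimization. arXiv:2611.07675.

\bibitem{moreau} J.-J. Moreau (1965). Proximit\'e et dualit\'e dans un espace hilbertien. \emph{Bulletin de la Soci\'et\'e Math\'ematique de France}, 93:273--299.

\bibitem{nesterov} Y. Nesterov (2004). \emph{Introductory Lectures on Convex Optimization: A Basic Course}. Kluwer.

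\bibitem{renaud} M. Renaud, A. Leclaire and N. Papadakis (2025). On the Moreau envelope properties of weakly convex functions. arXiv:2509.13960.

\bibitem{zhu} D. Zhu, L. Zhao and S. Zhang (2023). A unified analysis on the subgradient upper bounds for the subgradient methods minimizing composite nonconvex, nonsmooth and non-Lipschitz functions. arXiv:2308.16362.

\end{thebibliography}

\end{document}
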